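# On How Many Lost Sales Must Be Observed in Newsvendor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm repeatedly stocks integer quantities of several resources to serve several products, without knowing the demand distribution. Besides sales, it records the first $k$ lost sales of each product. For one product, Besbes and Muharremoglu (2013) showed that $k=1$ reduces the minimax regret from logarithmic to bounded. We determine the required $k$ exactly for every flexibility network. At or above this threshold, a policy that never experiments matches the order of regret achievable with observable demand. Below it, in the worst case, no policy improves on the order achievable with sales alone. The threshold equals one if and only if the network is a bipartite permutation graph. With $m$ resources, it equals $m-1$ for the long chain and $m^{(1/2+o(1))m}$ for stores sharing one depot. It is finite in every integer newsvendor network, but can be doubly exponential in assemble-to-order systems.

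*Key words:* demand censoring; lost sales; newsvendor networks; process flexibility; regret; Graver bases

## 1. Introduction

A firm that runs out of stock can learn about the demand it missed in two ways. It can overstock deliberately, or it can keep records of unserved customers. Both are costly, so one would like to know how much record keeping makes experimentation unnecessary.

Besbes and Muharremoglu (2013) answered this question for a single product with discrete demand. With sales data alone, regret must grow logarithmically in the horizon. With an indicator of whether any sale was lost, it is bounded, as it is when demand is observable. They also examined numerically the effect of recording the first several lost sales.

Their explanation is local: the indicator reveals the value of one more unit. This suggests that one indicator per product should suffice whenever expected profit is concave in the stock levels. We show that this is false, and identify what takes its place. In a network, the smallest profitable change may move several resources at once and shift many units of sales to one product. The records must reach deep enough to evaluate that change.

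### 1.1. Summary of Main Results

The *depth* of the records is the number of lost sales recorded per product and period. The *critical depth* $k^*$ of a network is the least depth that permits bounded regret for all prices, costs and demand volumes.

Theorem 1 gives a combinatorial formula for $k^*$ in every flexibility network and shows that the transition there is abrupt. With horizon $T$ and optimality gap $\Delta$, the worst-case regret has order $\Delta^{-1}\log(1+\Delta^2T)$ at every depth below $k^*$. It has order $\Delta^{-1}$ at every depth from $k^*$ on. Theorems 2–4 give the following values.

| Network | Critical depth |
|---|---|
| Staircase (bipartite permutation graph) | $1$ |
| Every other flexibility network | at least $2$ |
| Long chain with $m$ resources | $m-1$ |
| $m-1$ stores sharing one depot | $m^{(1/2+o(1))m}$ |
| Every integer newsvendor network | finite |
| Worst assemble-to-order system | doubly exponential |

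Thus the single arc that closes an open chain into the long chain of Jordan and Graves (1995) raises the critical depth from $1$ to $m-1$.

### 1.2. Connection to Censored Demand Models and Sequential Decision Problems

Lost sales indicators appear in the discrete demand algorithms of Huh and Rusmevichientong (2009) and Huh et al. (2011). Later work on the cost of censoring covers adversarial demand (Lugosi et al. 2017), offline data (Kumar and Mouchtaki 2026) and multistage control (Qin et al. 2026), in each case for one product. Shi et al. (2016) and Chen and Chao (2020) design learning policies for multiproduct systems, with regret bounds that grow with the horizon. To our knowledge, the depth needed for bounded regret has not previously been determined for interacting products.

The obstacle to bounded regret is a pair of distributions that look alike under the optimal decision. This idea is classical (Graves and Lai 1997), and Slivkins et al. (2025) use it to characterize the failure of greedy bandit algorithms. Our Lemma 1 applies the two-point argument of Bubeck et al. (2013) to such a pair. The work here lies in deciding when a pair exists.

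### 1.3. Connection to Integer Programming

Our formula uses the test sets of Graver (1975). Murota et al. (2004) used these to certify optimality for sums of convex functions of linear forms, and Hemmecke et al. (2011) to obtain geometric convergence. We identify the linear forms that govern a maximum flow. We then show that the same forms control both the improving moves and the lost sales needed to evaluate them.

Section 4 relies on the test set bounds of Hemmecke and Schultz (2003) and Klein (2022). Its lower bound adapts Klein's use of least common multiples.

## 2. Problem Formulation

We study an integer version of the newsvendor networks of Van Mieghem and Rudi (2002), with $m$ resources and $n$ products. Write $[n]=\{1,\dots,n\}$ and $v(S)=\sum_{i\in S}v_i$. Let $\langle t\rangle$ be the closed interval with endpoints $0$ and $t$.

In period $t$, the firm chooses a stock vector $x_t\in X=\{0,\dots,M\}^m$, where $M\ge1$. Its cost is $c(x)=\sum_i c_i(x_i)$, with each $c_i$ convex and nondecreasing. The demand vectors $D_t\in\mathbb Z_+^n$ are i.i.d. with unknown distribution $F$, and their coordinates may be dependent. Unused stock perishes and unserved demand is lost.

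A *network* is a pair $(A,P)$ of nonnegative integer matrices with one column per activity. No column of $A$ is zero. Given activity margins $r$, revenue is

$$R(x,d)=\max\{r\cdot z:\ Az\le x,\ Pz\le d,\ z\ge0\text{ integer}\}.$$

A fixed rule selects a maximizer $z(x,d)$, and sales are $s(x,d)=Pz(x,d)$. Expected profit is $\Pi(x)=\mathbb E[R(x,D)]-c(x)$, and $\Pi^*$ is its maximum over $X$.

In a *flexibility network*, a unit of product $j$ can be made from one unit of any resource in a nonempty set $N(j)$. Every resource serves some product, and $N(J)=\bigcup_{j\in J}N(j)$. Margins depend only on the product. Products are served in a fixed order of nonincreasing price and numbered accordingly, so $r_1\ge\dots\ge r_n>r_{n+1}=0$. By the max-flow min-cut theorem, the first $j$ products can sell at most

$$f_j(x,d)=\min_{J\subseteq[j]}\{x(N(J))+d([j]\setminus J)\}.\tag{1}$$

Successive augmenting paths attain all these bounds simultaneously. Hence

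$$s_j=f_j-f_{j-1},\qquad R=\sum_j(r_j-r_{j+1})f_j.\tag{2}$$

We use (1) and (2) for real $x\ge0$ as well.

An *instance* of a network specifies $M$, $c$, the margins and the selection rule. For a flexibility network, the last two are the prices and the service order. The firm knows the instance.

### 2.1. Informational Levels and Admissible Policies

At depth $k\in\{0,1,\dots,\infty\}$, the firm observes its sales and the *recorded demand*

$$O^k(x_t,D_t)=\min\{D_t,\ s(x_t,D_t)+k\mathbf 1\},$$

with the minimum taken coordinatewise. Depths $0$, $1$ and $\infty$ are the censored, partially censored and observable settings of Besbes and Muharremoglu (2013). An admissible policy chooses $x_t$ from past observations and may randomize.

### 2.2. Objective

Let $\mathcal F_\Delta$ be the class of distributions under which every suboptimal $x$ satisfies $\Pi^*-\Pi(x)\ge\Delta$. Multiple optima are allowed. The minimax regret at depth $k$ is

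$$\mathcal R^k(\Delta,T)=\inf_\pi\sup_{F\in\mathcal F_\Delta}\mathbb E^\pi\sum_{t=1}^T[\Pi^*-\Pi(x_t)].$$

It is nonincreasing in $k$. The **critical depth** $k^*$ of a network is the least $k$ such that $\sup_T\mathcal R^k(\Delta,T)<\infty$ for every instance and every $\Delta>0$.

**Example 1.** Three resources have unit costs $0.6$, $0.6$ and $0.3$. Three products, each priced at $1$, can use resources $\{1,3\}$, $\{2,3\}$ and $\{1,2\}$, respectively. Exactly one product is requested in each period, with probabilities $1/4$, $1/4$ and $1/2$. A request for either of the first two is for one unit. A request for the third is for one unit under $F^a$ and two under $F^b$.

Under $F^a$, the unique optimum is $(0,0,1)$, with profit $0.2$. Under $F^b$, that stock still earns $0.2$, while $(1,1,0)$ earns $0.3$. At $(0,0,1)$, the two distributions produce identical sales and lost sales indicators. Only the second lost sale distinguishes them.

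## 3. The Case of Flexibility Networks

Complete proofs of all results are in the Appendix.

### 3.1. The Critical Depth

A nonempty set $S$ of resources is a **pool** if there are disjoint sets of products $J$ and $H$ such that

$$S=N(J)\setminus N(H)$$

and the bipartite graph induced on $J$ and $S$ is connected. We call $(J,H)$ a *witness*. When the products in $H$ exhaust their resources, $S$ acts as a common stock for the products in $J$.

For $g,h\in\mathbb Z^m$, write $h\sqsubseteq g$ if $h(S)\in\langle g(S)\rangle$ whenever $S$ is a pool or a singleton. A nonzero $g$ is **primitive** if $h\sqsubseteq g$ implies $h\in\{0,g\}$. Define

$$\kappa=\max\{|g(S)|:\ g\text{ primitive},\ S\text{ a pool}\}.$$

This number depends only on the graph. It is at least $1$ because unit vectors are primitive. The proof of Theorem 3(b) shows directly that it is finite.

**Theorem 1.** *Every flexibility network has $k^*=\kappa$. More precisely:*

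*(a) For every instance there is a constant $C$ such that $\mathcal R^k(\Delta,T)\le C/\Delta$ for all $k\ge\kappa$, $\Delta>0$ and $T$.*

*(b) There are an instance and a $\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and $T\ge\Delta^{-2}$,*

$$\mathcal R^k(\Delta,T)\asymp\begin{cases}\Delta^{-1}\log(1+\Delta^2T),&0\le k<\kappa,\\ \Delta^{-1},&\kappa\le k\le\infty.\end{cases}$$

*The implied constants depend only on the instance.*

For $m=n=1$ we have $\kappa=1$, which recovers the dichotomy of Besbes and Muharremoglu (2013).

### 3.2. A Lower Bound on Achievable Performance

Call $(F^a,F^b)$ a *confounding pair at depth $k$* if some $x^0$ is the unique optimum under $F^a$, is suboptimal under $F^b$, and yields the same distribution of observations under both.

**Lemma 1.** *Suppose an instance of any network has a confounding pair at depth $k$. Then there are $C,\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and $T\ge\Delta^{-2}$,*

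$$\mathcal R^k(\Delta,T)\ge\frac{\log(1+\Delta^2T)}{C\Delta},\qquad \mathcal R^\infty(\Delta,T)\ge\frac1{C\Delta}.$$

**Proposition 1.** *Let $\mathcal S$ be a family of pools covering all resources, and let $Z\subseteq[m]$. Let $g\in\mathbb Z^m$ and $S^*\in\mathcal S$ satisfy $K:=g(S^*)\ge1$. Suppose that $0$ and $g$ are the only integer vectors $h$ with*

$$h(S)\in\langle g(S)\rangle\ \ (S\in\mathcal S),\qquad h_i\in\langle g_i\rangle\ \ (i\in Z).$$

*Then some instance has a confounding pair at depth $K-1$. If $g$ vanishes on $Z$, its costs can be taken linear.*

**Proof Sketch and Intuition.** Each pool supplies demand scenarios that place kinks in the profit function at chosen levels of its total stock. We place the kinks so that every move from $x^0$ other than $g$ is penalized. Whether $g$ is profitable then depends on the $K$th lost customer in one scenario.

### 3.3. A Policy That Never Experiments

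Let $L=mM$. The following policy treats recorded demand as if it were true demand.

**Algorithm 1.** Set $y_0=0$. For $i=0,1,\dots$:

1. *Ordering.* Stock $y_i$ for $n_i=2^{\lfloor i/L\rfloor}$ periods, and collect the recorded demands $O_t$.
2. *Updating.* Choose $y_{i+1}\in X$ to maximize $n_i^{-1}\sum_tR(y,O_t)-c(y)$, summing over these periods.

The policy needs neither $\Delta$ nor $T$, and makes no use of the pools. Its objective estimates

$$\Pi_x^k(y)=\mathbb E[R(y,O^k(x,D))]-c(y)$$

at $x=y_i$. Since $s(x,d)\le O^k(x,d)\le d$, we have $\Pi_x^k(y)\le\Pi(y)$, with equality at $y=x$. Put

$$\bar R=\max_{x\in X,\,d}R(x,d),\qquad\Lambda=\log(2|X|),\qquad\Gamma=64L^3\bar R^2\Lambda.$$

**Lemma 2.** *In any network, suppose that $F\in\mathcal F_\Delta$ and*

$$\max_{y\in X}\Pi_x^k(y)-\Pi(x)\ge\frac{\Pi^*-\Pi(x)}L\quad\text{for all }x\in X.\tag{3}$$

*Then Algorithm 1 has regret at most $\min\{3\Gamma/\Delta,\ 2\sqrt{\Gamma T}\}$.*

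**Proposition 2.** *In a flexibility network with $k\ge\kappa$, condition (3) holds for every instance and every $F$.*

Here $\bar R\le r_1L$, so the regret is polynomial in $m$ and $M$, although there are $(M+1)^m$ decisions.

**Proof Sketch and Intuition.** The move to an optimum splits into at most $L$ primitive moves. Their separate gains add up to at least the total gain. No primitive move raises the sales of a product by more than $\kappa$, so recorded demand values each of them correctly.

### 3.4. Networks in Which the Indicator Suffices

A flexibility network is a **staircase** if its resources can be ordered so that every $N(j)$ and every $N(j)\setminus N(j')$ is an interval, possibly empty. These are the bipartite permutation graphs (Spinrad et al. 1987). They include dedicated systems, full flexibility, one-level upgrading and full downward substitution.

**Theorem 2.** *A flexibility network has $k^*=1$ if and only if it is a staircase. Every other flexibility network has an instance with linear costs whose minimax regret at depth $1$ grows logarithmically in $T$.*

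### 3.5. Chains and Depots

The *long chain* has $m\ge3$ resources and $N(j)=\{j,j+1\}$ modulo $m$. The *depot network* has resources $0,1,\dots,m-1$ and $N(j)=\{0,j\}$ for $1\le j<m$.

**Theorem 3.**

*(a) The long chain has $k^*=m-1$.*

*(b) Every flexibility network has $k^*\le m^{m/2+1}$. The depot network has $k^*=m^{(1/2+o(1))m}$.*

*(c) Some networks with $m$ resources and $m$ products require depth $m^{(1/2+o(1))m}$ for bounded regret even when product demands are known to be independent.*

*All these lower bounds hold with linear costs.*

These thresholds concern exact learning at all demand volumes. For fixed $M$, depth $L$ reveals all the demand that could ever be served. Approximate optimality can require much less depth than $k^*$.

**Proposition 3.** *In a flexibility network with $1\le k\le L$, Algorithm 1 has regret at most $(m/k)\,r_1LT+2\sqrt{\Gamma T}$.*

## 4. The Case of General Networks

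General networks allow assembly and margins that vary by activity. An *assemble-to-order system* has $P=I$ and a $0/1$ matrix $A$, whose rows are the components.

**Theorem 4.**

*(a) Every network has finite critical depth. Specifically, let the entries of $A$ and $P$ be at most $\alpha$, and let $b=m+n$. Then (3) holds for all instances and distributions at a depth of*

$$(bm\alpha)^{O\left(bm(2b\alpha+1)^{bm^2}\right)}.\tag{4}$$

*(b) For each $\ell\ge4$, there is an assemble-to-order system with $3\ell$ components and $4\ell+1$ products, each using at most three components, for which $k^*\ge2^{2^{\ell-1}}$.*

**Proof Sketch and Intuition.** Part (a) follows from test set bounds that do not depend on the number of demand scenarios. In part (b), each scenario leaves components unused unless an increase in one stock is divisible by a certain integer. There are exponentially many such integers, and a profitable increase must be divisible by all of them.

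## 5. Conclusions

In every integer newsvendor network, recording a fixed number of lost sales removes the need to experiment, whatever the demand volume. In flexibility networks, that number is the graph invariant $\kappa$. The lost sales indicator is sufficient exactly for staircases.

Our analysis assumes perishable stock and makes no claim about computational efficiency. It remains open to find the exact threshold of each network when demands are known to be independent, or when stock carries over.

## Appendix. Proofs

### Preliminaries

Fix a flexibility network and an integer demand vector $d$. For real $x\ge0$, the function $\psi(J)=x(N(J))-d(J)$ is submodular, and

$$f_j=d([j])+\min_{J\subseteq[j]}\psi(J).$$

For $H\subseteq J'$, consider the graph induced on the products $J'\setminus H$ and the resources $N(J')\setminus N(H)$. Each connected component $(J,S)$ has $S=N(J)\setminus N(H)$, so $S$ is a pool or is empty. Adding the products of any collection of components to $H$ changes $\psi$ by the sum of their values $x(S)-d(J)$.

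**Lemma 3.**

*(a) The function $f_j(\cdot,d)$ is affine near every $x>0$ at which no pool has an integer total $x(S)$.*

*(b) Suppose $x\ge0$, $x+g\ge0$, $k\ge0$, and $g(S)\le k$ for every pool. Then $s(x+g,d)\le s(x,d)+k\mathbf 1$.*

*Proof.* (a) The minimizers of $\psi$ over subsets of $[j]$ form a lattice. Let $H$ be the least and $J'$ the greatest. The corresponding component values are nonnegative and sum to zero, so all are zero. If $N(H)\ne N(J')$, some pool therefore has $x(S)=d(J)\in\mathbb Z$, a contradiction. Hence all minimizers have the same neighborhood and give the same affine function in (1). That function equals $f_j$ near $x$.

(b) Let $H$ minimize $\psi$ over subsets of $[j-1]$. For $J'\subseteq[j]$, submodularity gives

$$\psi(J'\cup H)\le\psi(J')+\psi(H)-\psi(J'\cap H)\le\psi(J').$$

So some minimizer over subsets of $[j]$ contains $H$. Its components that do not contain $j$ have nonnegative value and can be dropped. Thus either $s_j=d_j$, or $s_j=d_j+x(S)-d(J)$ for a single component $(J,S)$.

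The continuous function $s_j(\cdot,d)$ therefore agrees at each point with one of finitely many affine functions. Each has gradient zero or the indicator of a pool. Along the segment from $x$ to $x+g$, every slope of $s_j$ is at most $k$. ∎

**Lemma 4.** *Suppose $g(S)h(S)\ge0$ for all pools and singletons $S$, and $x\ge0$, $x+g+h\ge0$. Then $\varphi=f_j(\cdot,d)$ satisfies*

$$\varphi(x+g+h)+\varphi(x)\le\varphi(x+g)+\varphi(x+h).$$

*Proof.* The hyperplanes on which some pool total is an integer divide the positive orthant into cells. By Lemma 3(a), $\varphi$ is affine on each cell.

Suppose a point moving in direction $h$ crosses a facet with normal $\mathbf 1_S$. The gradient of $\varphi$ changes by $-w\operatorname{sgn}(h(S))\mathbf 1_S$ for some $w\ge0$. Continuity forces the direction of this jump, and concavity forces its sign. Since $g(S)h(S)\ge0$, the quantity $\nabla\varphi\cdot g$ does not increase.

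For almost every $y$ with $y>0$ and $y+h>0$, the segment $[y,y+h]$ avoids all faces of codimension at least two. Therefore $\nabla\varphi(y+h)\cdot g\le\nabla\varphi(y)\cdot g$. Integrate over $y=x+\lambda g$, $0\le\lambda\le1$. By Fubini's theorem, this proves the claim for almost every admissible $x$. The admissible $x$ form a translated orthant, so continuity gives the claim for all of them. ∎

### Proof of Proposition 2

Fix a suboptimal $x$ and an optimal $x^*$. If $h\sqsubseteq g$, then $g-h\sqsubseteq g$ and $\|g\|_1=\|h\|_1+\|g-h\|_1$. By induction,

$$x^*-x=g^1+\dots+g^q,$$

where $q\le L$ and each $g^l\sqsubseteq x^*-x$ is primitive. All partial sums have compatible signs on pools and singletons. Adding any of them to $x$ gives a point of $X$.

By (2), the inequality of Lemma 4 holds for $R(\cdot,d)$. It also holds for $-c$, by separable convexity. Applying it repeatedly gives

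$$\Pi(x^*)-\Pi(x)\le\sum_l[\Pi(x+g^l)-\Pi(x)].$$

Since $k\ge\kappa$, Lemma 3(b) gives $s(x+g^l,d)\le O^k(x,d)$ for every $d$. The optimal sales at $x+g^l$ thus remain feasible under recorded demand, and $\Pi_x^k(x+g^l)=\Pi(x+g^l)$. The largest term of the sum yields (3). ∎

### Proof of Lemma 2

Let $a_i=\Pi^*-\Pi(y_i)$. Let $e_i$ be the largest absolute difference, over $y\in X$, between the sample objective of phase $i$ and $\Pi_{y_i}^k(y)$. Then

$$\Pi(y_{i+1})\ge\Pi_{y_i}^k(y_{i+1})\ge\max_y\Pi_{y_i}^k(y)-2e_i.$$

By (3),

$$a_{i+1}\le(1-1/L)a_i+2e_i.\tag{5}$$

Given the past, the records of phase $i$ are i.i.d. By Hoeffding's inequality and a union bound, $Y=2n_ie_i^2/\bar R^2$ satisfies $\mathbb P(Y>\Lambda+v)\le e^{-v}$ for $v\ge0$. Since $\Lambda\ge\log4$,

$$\mathbb EY^2\le\Lambda^2+2\Lambda+2\le4\Lambda^2.$$

Put $\rho=2^{-1/(2L)}\ge1-1/(2L)$. In the $L^4$ norm,

$$\|e_i\|_4\le\bar R\sqrt{\Lambda/n_i}\le\bar R\sqrt{2\Lambda}\,\rho^i.$$

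As $a_0\le\bar R$, induction on (5) gives $\|a_i\|_4\le4L\bar R\sqrt{2\Lambda}\,\rho^i$. A period $t$ in phase $i$ satisfies $t\le2L\rho^{-2i}$, so $\|a_i\|_4\le\sqrt{\Gamma/t}$.

Each $a_i$ is zero or at least $\Delta$, so $a_i\le a_i^4/\Delta^3$. The expected loss in period $t$ is therefore at most

$$\min\left\{\sqrt{\Gamma/t},\ \Gamma^2/(t^2\Delta^3)\right\}.$$

This function decreases in $t$. Its integral over $(0,\infty)$ is $3\Gamma/\Delta$, and its integral over $(0,T)$ is at most $2\sqrt{\Gamma T}$. ∎

### Proof of Proposition 3

Round $x+(k/L)(x^*-x)$ down to $y\in X$. No pool total increases by more than $k$, so Lemma 3(b) gives $\Pi_x^k(y)=\Pi(y)$. With the costs interpolated linearly, $\Pi$ is concave, and rounding down loses at most $r_1m$. Hence

$$a_{i+1}\le(1-k/L)a_i+r_1m+2e_i.$$

The sequence $(a_i-r_1mL/k)^+$ therefore satisfies (5). By the preceding proof, its expected sum over $T$ periods is at most $2\sqrt{\Gamma T}$. ∎

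### Proof of Lemma 1

Let $F_\omega=(1-\omega)F^a+\omega F^b$. The profit of each decision is affine in $\omega$. So $x^0$ is optimal exactly on an interval $[0,\omega_0]$ with $0<\omega_0<1$, and uniquely optimal on $[0,\omega_0)$.

There are finitely many decisions. Hence, for some $\gamma>0$, any two nonidentical profit functions differ by at least $\gamma|\omega-\omega_0|$ near $\omega_0$. For small $\Delta$, the distributions $F_\pm$ with $\omega_\pm=\omega_0\pm\Delta/\gamma$ both belong to $\mathcal F_\Delta$. Their Kullback–Leibler divergence is at most that between Bernoulli variables with means $\omega_-$ and $\omega_+$. This is at most $C_1\Delta^2$ for a constant $C_1\ge8$.

Fix a policy, and let $V$ be the larger of its regrets under $F_-$ and $F_+$. Let $\nu$ count the periods with $x_t\ne x^0$. Let $\mathrm{KL}$ be the divergence between the two distributions of the history. The Bretagnolle–Huber inequality gives

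$$2V\ge\frac{\Delta T}2\left[\mathbb P_-(\nu\ge T/2)+\mathbb P_+(\nu<T/2)\right]\ge\frac{\Delta T}4e^{-\mathrm{KL}}.\tag{6}$$

At depth $k$, periods spent at $x^0$ contribute no divergence. By the chain rule,

$$\mathrm{KL}\le C_1\Delta^2\,\mathbb E_-\nu\le C_1\Delta V=:u.$$

Then (6) gives $ue^u\ge\Delta^2T$. Since $e^{2u}\ge1+ue^u$, we obtain $V\ge\log(1+\Delta^2T)/(2C_1\Delta)$.

At depth $\infty$, we have $\mathrm{KL}\le C_1\Delta^2T$. For $\Delta\le1$, applying (6) at horizon $\lceil\Delta^{-2}\rceil$ gives $V\ge e^{-2C_1}/(8\Delta)$. Regret is nondecreasing in the horizon, which completes the proof. ∎

### Proof of Proposition 1

Set all prices to $1$, so that $R=f_n$. Take $M=(4n+1)\|g\|_1$ and $x_i^0=M-\max\{g_i,0\}$. Then $x^0$ and $x^0+g$ belong to $X$. Write $x=x^0+h$.

*Step 1: Scenarios.* For each $S\in\mathcal S$, fix a witness $(J_S,H_S)$ and a product $j_S\in J_S$. Form a base flow by dividing each $x_i^0$, $i\in S$, as evenly as possible in integers among its arcs to $J_S$. Each such arc carries at least $4\|g\|_1$ units.

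For an integer $t$ with $|t|\le\|g\|_1$, define the demand vector $d^{S,t}$ as follows:

- Products in $H_S$ have demand $mM$.
- Products in $J_S$ have demand equal to their base inflow, with $t$ added for $j_S$.
- All other demands are zero.

The cuts $H_S$ and $H_S\cup J_S$ in (1) give

$$R(x,d^{S,t})\le x(N(H_S))+x^0(S)+\min\{h(S),t\}.\tag{7}$$

Equality holds for $h\in\{0,g\}$. To see this, let $H_S$ absorb all the stock in $N(H_S)$. In the connected graph on $J_S$ and $S$, lower one supply or one demand by $|h(S)-t|$ to balance the totals. Then adjust the base flow along a spanning tree. No arc changes by more than $4\|g\|_1$, so the flow remains nonnegative.

*Step 2: Distributions and costs.* Let $p=1/(2|\mathcal S|)$ and $\tau=p/(4K)$. For each $S$, give mass $p$ to each of $d^{S,0}$ and $d^{S,t_S}$. Under $F^b$, take $t_S=g(S)$. Under $F^a$, do the same except that $t_{S^*}=K-1$. Define

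$$c(x)=p\sum_{S\in\mathcal S}\big[2x(N(H_S))+x(S)\big]-\tau x(S^*)+\frac p2\sum_{i\in Z}\operatorname{dist}(h_i,\langle g_i\rangle).$$

This cost is separable and convex. Because $\mathcal S$ covers the resources, every slope is at least $p-\tau-p/2>0$. If $g_i=0$, the distance term for $i$ equals $M-x_i$ on $X$. So $c$ is linear when $g$ vanishes on $Z$.

*Step 3: Optimal decisions.* Combine (7) with the identity

$$\min\{u,0\}+\min\{u,t\}=u+\min\{0,t\}-\operatorname{dist}(u,\langle t\rangle).$$

Under either distribution, we obtain

$$\Pi(x^0+h)-\Pi(x^0)\le\tau h(S^*)-p\sum_{S\in\mathcal S}\operatorname{dist}(h(S),\langle t_S\rangle)-\frac p2\sum_{i\in Z}\operatorname{dist}(h_i,\langle g_i\rangle),\tag{8}$$

with equality at $h=g$. Under $F^b$, the move $g$ gains $p/4$, so $x^0$ is suboptimal.

Under $F^a$, the hypothesis implies that every $h\ne0$ makes some distance in (8) at least $1$. This includes $h=g$, because $g(S^*)>K-1$. Moreover,

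$$\tau h(S^*)\le\frac p4+\frac p4\operatorname{dist}(h(S^*),\langle K-1\rangle).$$

The right side of (8) is thus at most $-p/4$, and $x^0$ is uniquely optimal.

*Step 4: Observations.* Serve $H_{S^*}$ first and then $J_{S^*}$, with $j_{S^*}$ last among these products. Consider stock $x^0$ in scenario $d^{S^*,t}$, with $t\ge0$. The products in $H_{S^*}$ exhaust their resources, and those in $J_{S^*}$ receive their base inflows. Sales do not depend on $t$, and $j_{S^*}$ loses exactly $t$ sales. Records of depth $K-1$ therefore coincide for $t=K-1$ and $t=K$. All other scenarios are common to the two distributions. ∎

The profit comparisons are strict, so the pair remains confounding if the prices are perturbed to decrease strictly in the service order.

### Proof of Theorem 1

Proposition 2 and Lemma 2 give (a), with $C=3\Gamma$.

For (b), choose a primitive $g$ and a pool $S^*$ with $g(S^*)=\kappa$. Apply Proposition 1 with all pools and $Z=[m]$. Lemma 1 and monotonicity in $k$ give both lower bounds.

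It remains to bound $\mathcal R^0$ from above. Sales reveal realized profit, so the decisions form a finite bandit problem with bounded rewards. For such a problem, the policy of Auer and Ortner (2010, Theorem 3.1) has regret $O(\Delta^{-1}\log(1+\Delta^2T))$ when all positive gaps are at least $\Delta\le1$ and $T\ge\Delta^{-2}$. ∎

### Proof of Theorem 2

Call $g\ne0$ *rigid* if the following holds: every integer vector that vanishes on all the pools and singletons where $g$ vanishes is an integer multiple of $g$. A rigid vector is primitive. For any pool $S^*$ with $g(S^*)\ge1$, it also satisfies the hypothesis of Proposition 1, with all pools and $Z=\{i:g_i=0\}$. Lower bounds from rigid vectors therefore hold with linear costs.

*Sufficiency.* In a staircase, $N(j)\setminus N(H)$ is an intersection of intervals. Every pool is a connected union of such sets, and so is an interval.

Let $g$ be primitive, with partial sums $G(i)=g_1+\dots+g_i$ for $0\le i\le m$. Let $W$ be the indicator of the set where $G$ is maximal, and put $h_i=W(i)-W(i-1)$. For all $a,b$,

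$$W(b)-W(a)\in\langle G(b)-G(a)\rangle.$$

Thus $0\ne h\sqsubseteq g$, so $g=h$. Every interval then has $|g(S)|\le1$, and $\kappa=1$.

*Necessity.* We use two published results. First, the staircases are exactly the bipartite permutation graphs (Spinrad et al. 1987, applied to each connected component). Second, every bipartite graph that is not a permutation graph has one of the following as an induced subgraph (Gallai 1967; see Bożyk et al. 2020, §3):

- an even cycle of length at least six;
- the *claw*, a three-edge star with each edge subdivided once;
- the *net*, a four-cycle with a pendant vertex at each of three of its vertices;
- the *tent*, two four-cycles sharing an edge, with a pendant vertex at one end of that edge.

Either side of the subgraph may consist of resources. The table lists all cases, writing $124$ for $\{1,2,4\}$. In each case, it exhibits three pools that meet $\{1,2,3\}$ in exactly $12$, $23$ and $13$.

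| Subgraph | Sets $N(j)$ | Three pools |
|---|---|---|
| Cycle | $12,\ 23,\dots,\{q,1\}$ | $12;\ \ 23;\ \ \{3,\dots,q,1\}$ |
| Claw | $14,\ 24,\ 34$ | $14\cup24;\ \ 24\cup34;\ \ 14\cup34$ |
| Claw | $123,\ 1,\ 2,\ 3$ | $123\setminus3;\ \ 123\setminus1;\ \ 123\setminus2$ |
| Net | $123,\ 12,\ 1,\ 2$ | $12;\ \ 123\setminus1;\ \ 123\setminus2$ |
| Net | $124,\ 134,\ 1$ | $124;\ \ (124\cup134)\setminus1;\ \ 134$ |
| Tent | $123,\ 12,\ 13,\ 1$ | $12;\ \ 123\setminus1;\ \ 13$ |
| Tent | $1234,\ 14,\ 24$ | $14\cup24;\ \ 1234\setminus14;\ \ 1234\setminus24$ |

A witness in an induced subgraph is also a witness in the full network, since any additional resources attach to its products. The resulting pool has the same intersection with the subgraph.

Now take $g=(1,1,-1,0,\dots,0)$. It vanishes on the second and third pools. Any $h$ supported on $\{1,2,3\}$ that does the same has $h_1=h_2=-h_3$. So $g$ is rigid, and its value on the first pool is $2$. Proposition 1 and Lemma 1 give the logarithmic lower bound at depth $1$. ∎

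### Proof of Theorem 3

*(a)* The pools of the long chain are the nonempty circular intervals, including the singletons and the whole circle.

For the lower bound, take $g=(1,\dots,1,2-m)$. It vanishes on $[m]\setminus\{i\}$ for each $i<m$. Any $h$ that does the same has $h_i=h([m])$ for $i<m$, so $g$ is rigid. Its value on $[m-1]$ is $m-1$.

For the upper bound, we use cumulative variables, as Bartholdi et al. (1980) did for circular interval matrices. Let $g$ be primitive, with its sign chosen so that $z=g([m])\ge0$. Define $G:\mathbb Z\to\mathbb Z$ with periodic increments $g$, so that $G(i+m)=G(i)+z$. The pool values are $G(b)-G(a)$ for $0<b-a\le m$.

If $z=0$, the level set argument in the proof of Theorem 2 gives $|g(S)|\le1$. If $z\ge1$, the increments $h$ of $\lfloor G/z\rfloor$ are periodic and sum to $1$. They satisfy $h\sqsubseteq g$, because $u\mapsto\lfloor u/z\rfloor$ is nondecreasing and $1$-Lipschitz on $\mathbb Z$. Hence $g=h$ and $z=1$.

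Form a directed graph on the residues modulo $m$. Include an arc $a\to b$ if some representatives satisfy $|a-b|<m$ and $G(a)\le G(b)$.

This graph is strongly connected. Otherwise, some nonempty proper set $U$ has no outgoing arc. Then $G(a)\ge G(b)+1$ whenever $a\in U$, $b\notin U$ and $|a-b|<m$. The increments $h$ of the periodic indicator of $U$ therefore satisfy $h\sqsubseteq g$. They are nonzero and sum to zero, which contradicts primitivity.

Take integers $a,b$ with $0<|a-b|<m$. Lift to $\mathbb Z$ a path of at most $m-1$ arcs from $a$ to $b$. It ends at some $b'\equiv b\pmod m$ with $G(a)\le G(b')$ and

$$b'\le a+(m-1)^2\le b+m(m-1).$$

So $G(a)-G(b)\le(b'-b)/m\le m-1$. By symmetry in $a$ and $b$, and since the whole circle has value $1$, we get $\kappa\le m-1$.

*(b)* Let $g$ be primitive. Consider the cone of real vectors whose value on each pool and singleton is zero or has the same sign as that of $g$. The cone is pointed. Each extreme ray is spanned by an integer vector $u$ formed from the signed maximal minors of an $(m-1)\times m$ matrix with $0/1$ entries. Up to sign, $u(S)$ is then an $m\times m$ determinant with $0/1$ entries. Hadamard's inequality gives $|u(S)|\le m^{m/2}$.

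By Carathéodory's theorem, $g$ is a nonnegative combination of at most $m$ such vectors. A coefficient above $1$ would give $u\sqsubseteq g$ with $u\notin\{0,g\}$. Hence $\kappa\le m^{m/2+1}$.

For the lower bound, let $\chi(q)$ be the largest absolute entry in the inverse of any invertible $q\times q$ matrix with $0/1$ entries. Alon and Vu (1997) proved that $\chi(q)=q^{(1/2+o(1))q}$. Choose such a matrix $Q$ with $|(Q^{-1})_{il}|=\chi(q)$. Append the $l$th unit column to obtain $\tilde Q$, and let $v$ generate the integer kernel of $\tilde Q$. Then $v_{q+1}\ne0$ and $v_i=-v_{q+1}(Q^{-1})_{il}$. After a possible change of sign, $v_i\ge\chi(q)$.

In the depot network, $\{0\}\cup J$ is a pool for every nonempty set $J$ of stores. Take $q=m-2$ and $g=(0,v)$. The rows of $\tilde Q$ give pools on which $g$ vanishes, so $g$ is rigid. Its value on the pool $\{0,i\}$ is at least $\chi(m-2)$.

*(c)* Take $q=m-1$ and $g=v$. Let the sets $N(j)$ be the supports of the rows of $\tilde Q$, together with $S^*=\{i\}$. Apply Proposition 1 to these pools, with witnesses $(\{j\},\varnothing)$ and $Z=\varnothing$. Every scenario then has demand for just one product.

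Now let each product independently take each of its two scenario demands with probability $\eta p$, and zero otherwise. Multiply the costs by $\eta$. As $\eta\to0$, profit divided by $\eta$ converges uniformly on $X$ to the original profit. The strict comparisons therefore persist for small $\eta$.

The two distributions differ only in whether one demand value is $x_i^0+K-1$ or $x_i^0+K$. The product concerned can sell at most $x_i^0$ units, so observations at $x^0$ still coincide at depth $K-1$. Since only one marginal differs, the mixtures used in Lemma 1 also have independent coordinates. Finally, $K=v_i\ge\chi(m-1)$. ∎

### Proof of Theorem 4

*(a)* The Graver basis of a matrix consists of its nonzero integer kernel vectors that are minimal in the order defined by $u_i\in\langle v_i\rangle$ for all $i$. Every integer kernel vector is a sum of Graver elements below it in this order.

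Klein (2022; Theorem 2 of arXiv:1901.01135) considers matrices with $m$ shared columns and any number of blocks, each with $b$ rows and its own additional columns. If all entries are at most $\alpha$ in absolute value, every Graver element has maximum norm at most (4). Let $k$ be at least this bound.

Fix $x$ and an optimum $x^*$. Partition the demand vectors into finitely many classes $\sigma$, according to the pair $(z(x,d),z(x^*,d))$. Consider the system

$$Az^\sigma+w^\sigma-y=0,\qquad Pz^\sigma-s^\sigma=0\qquad\text{for all }\sigma.$$

The decisions $x$ and $x^*$ give nonnegative integer solutions $v$ and $v^*$. The function

$$\Phi=\sum_\sigma\mathbb P(\sigma)\,r\cdot z^\sigma-c(y)$$

is separable and concave, with $\Phi(v)=\Pi(x)$ and $\Phi(v^*)=\Pi^*$. Decomposing $v^*-v$ into Graver elements $u^l$ gives

$$\Pi^*-\Pi(x)\le\sum_l[\Phi(v+u^l)-\Phi(v)].$$

Each $v+u^l$ lies coordinatewise between $v$ and $v^*$. It is therefore nonnegative, and its stock vector $y^l$ belongs to $X$. For $d$ in class $\sigma$, its sales are at most $d$ and at most $s(x,d)+k\mathbf 1$. Hence $\Phi(v+u^l)\le\Pi_x^k(y^l)$.

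Terms with $y^l=x$ are thus nonpositive. There are at most $\|x^*-x\|_1\le L$ other terms, and (3) follows.

*(b) Step 1: The system.* There are products $a_i,b_i,u_i,v_i$ for $0\le i<\ell$, and one further product $w$. We describe each component by the products that use it:

- $\{a_i,b_i\}$ and $\{b_i,u_i,v_i\}$, for each $i$;
- $\{a_i,u_i,v_i,a_{i+1}\}$, for $i<\ell-1$;
- $\{u_0,\dots,u_{\ell-1},w\}$, called component $0$.

Product $w$ has price $2$. Every other product has a price equal to its number of components.

For $E\subseteq\{0,\dots,\ell-1\}$, let $q_E=\sum_{i\in E}(-2)^i$. Complementing the odd binary digits shows that these are $2^\ell$ consecutive integers. They include $q_\varnothing=0$. Let $K$ be the least common multiple of the nonzero ones. Since $\operatorname{lcm}(1,\dots,q)\ge2^q$ for $q\ge7$ (Nair 1982),

$$K\ge\operatorname{lcm}(1,\dots,2^{\ell-1})\ge2^{2^{\ell-1}}.$$

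Set $B=2^\ell K$ and $M=(\ell+3)B$. Let $x^0$ stock $\ell B$ units of component $0$ and $3B$ of every other component. Write $x=x^0+h$.

*Step 2: Divisibility scenarios.* For each nonempty $E$, define a scenario as follows. Demand is $M$ for all $a_i$ and $b_i$, for $u_i$ with $i\in E$, and for $v_i$ with $i\notin E$. Demand for $w$ is $d_w=(\ell-|E|)B$. All other demands are zero.

Revenue equals $\sum_ix_i+d_w-\xi_E(x)$, where $\xi_E(x)$ is a nonnegative integer. This integer is zero exactly when all components can be used while $w$ is fully served.

Suppose $h_i=0$ for all $i\ne0$. Using up these components forces, for some integer $\delta$,

$$z_{a_i}=z_{u_i}+z_{v_i}=B+(-2)^i\delta,\qquad z_{b_i}=2B-(-2)^i\delta.$$

With $w$ fully served, the use of component $0$ is then $\ell B+q_E\delta$. So $\xi_E(x)=0$ requires $q_E$ to divide $h_0$. Conversely, if $h_0\in\{0,K\}$, the choice $\delta=h_0/q_E$ gives a feasible allocation, and $\xi_E(x)=0$.

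*Step 3: The confounding pair.* Add two scenarios in which only $w$ is demanded, in amounts $\ell B$ and $\ell B+t$. Take $t=K-1$ under $F^a$ and $t=K$ under $F^b$. Give each scenario probability $p=1/(2^\ell+1)$, and put $\tau=p/(4K)$. Use the separable, convex and increasing cost

$$c(x)=p(2^\ell-1)\sum_ix_i+(2p-\tau)x_0+p\sum_{i\ne0}|h_i|.$$

Then

$$\Pi(x^0+h)-\Pi(x^0)=\tau h_0-2p\operatorname{dist}(h_0,\langle t\rangle)-p\sum_{i\ne0}|h_i|-p\sum_E\xi_E(x).$$

Under $F^b$, adding $K$ units of component $0$ gains $p/4$.

Under $F^a$, the penalties all vanish only if $h_i=0$ for $i\ne0$ and $h_0$ is a multiple of $K$ in $[0,K-1]$. That is, they all vanish only at $h=0$. Since $\tau h_0\le p/4+(p/4)\operatorname{dist}(h_0,\langle K-1\rangle)$, the stock $x^0$ is uniquely optimal.

At $x^0$, the distributions differ only in whether $w$ loses $K-1$ or $K$ sales in the last scenario. They form a confounding pair at depth $K-1$, and Lemma 1 gives $k^*\ge K$. ∎
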